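\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ec}{\epsilon_{\mathrm{c}}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\begin{document}

\title{The smallest Slater margin for distributed feasibility:
Application to predictive control of networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how strictly feasible a convex problem must be if controllers
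that each see only part of the state are to satisfy all coupling
constraints. For every network, every choice of coupling strengths and
every information pattern, we determine the sufficient Slater margins
exactly. They form a polyhedron, described by fractional partitions of
the network into teams that share information. Averaging the solutions
of tightened team problems attains these margins, and no other control
law does better in the worst case. With $r$ communication rounds, the
smallest normalized margin is $1/(2r+1)$ on long rings and $1/(r+1)$
over all trees. Over all networks of degree at most $\Delta$ it is an
explicit number that decreases to $1-2/\Delta$. On a family of networks
of bounded degree, every positive margin can be handled in a number of
rounds independent of the network size if and only if the family has
Yu's property A. The necessity holds already for scalar states. The
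lower bounds are realized by linear model predictive control problems.
\end{abstract}

\section{Introduction}

In distributed model predictive control (MPC), each subsystem of a
network chooses its input after a limited exchange of messages. State
constraints couple these choices. Dual decomposition handles such
coupling well, but in general it reaches feasibility only in the limit.
A common remedy is to tighten the constraints \cite{DKD,NN}, which is
possible when the problem is strictly feasible. The slack of a Slater
vector is thus a resource that the algorithm spends to pay for its own
inexactness.

Necoara and Nedelcu \cite{NN} worked out this exchange for their inexact
dual gradient and fast gradient methods, \textbf{(IDG)} and
\textbf{(IDFG)}, with a parallel coordinate descent method
\textbf{(PCD)} in the inner loop. For $p$ coupling constraints,
\textbf{(IDFG)} returns a feasible $\epsilon$-suboptimal input after
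$\mathcal{O}(p^{1/4}\mathcal{R}_{\mathrm d}\sqrt{L_{\mathrm
d}/\epsilon})$ outer iterations. Here $L_{\mathrm d}$ is the Lipschitz
constant of the dual gradient, and $\mathcal{R}_{\mathrm d}$ is a
multiplier bound computed from a Slater vector that is assumed to be
available. In their experiments on ring networks, both the certified and
the observed iteration counts grow with the ring. This suggests asking
how much slack is lost to missing information alone, whatever method is
used. \emph{If no Slater vector is supplied and each controller learns
only some of the states, what is the smallest margin that guarantees a
feasible input? On which networks can this margin be made small without
the number of rounds growing with the network?} We answer both
questions.

The control literature offers sufficient conditions. Tube-based schemes
absorb the unknown behavior of neighboring subsystems or clusters in
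tightened constraints \cite{FS,DHC}. Exponential decay of sensitivity
\cite{SAZ} justifies local approximations under regularity conditions
that include linear independence of the active constraints.
Size-independent guarantees for linear quadratic control on graphs of
polynomial growth are given in \cite{ZM}.

The closest results come from distributed computing. Papadimitriou and
Yannakakis \cite{PY} bounded the approximation ratio attainable for
packing programs by agents with partial information. Averaging the
solutions of local linear programs appears in \cite{KMW,FKMS}, and our
algorithm is a version of this idea. For max-min linear programs,
Flor\'een et al.\ gave a local approximation scheme on graphs with
slowly growing neighborhoods \cite{FKMS}, and found the best ratio
attainable in constant time as a function of the degrees \cite{FKKS}.
There the graph is part of the unknown input, and the hard instances can
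be trees. In MPC the model is known offline and only the state is
unknown, as in the preprocessing model of \cite{SS}. This changes the
answer: we shall see that trees become easy. To our knowledge, neither
an exact value for arbitrary information patterns nor a characterization
of the tractable networks was known.

Our characterization involves property A, introduced by Yu \cite{Yu} in
coarse geometry. Willett \cite{Wi} showed that it fails for regular
graphs of degree at least three and growing girth. Bell and Nag\'orko
\cite{BN} expressed it through linear programs, interpreted the duals as
flow problems and evaluated them on graphs of large girth. We use these
ideas in Section \ref{sec:rounds}.

{\em Contribution.} Our main results are the following.
\begin{enumerate}
\item We give an exact polyhedral description of the margins and
suboptimality levels that can be guaranteed under an arbitrary
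information pattern (Theorem \ref{th:main}). The key step shows that, on
a suitable plant, every control law does essentially no better than an
average of team solutions.
\item We evaluate the smallest margin, for every number of rounds, on
rings, on trees and on networks of given maximum degree (Theorems
\ref{th:degree} and \ref{th:tree}).
\item We identify the critical margin of any family of networks of
bounded degree, and show that it vanishes exactly under property A
(Theorem \ref{th:A}). Below it, boundedly many long-range measurements
and broadcast bits do not help, even for scalar states.
\item For MPC, we obtain the initial Slater vector assumed in \cite{NN}
from local computations, together with lower bounds for distributed
schemes that start without one.
\end{enumerate}

{\em Paper outline.} Section \ref{sec:form} defines the model. Section
\ref{sec:exact} presents the algorithm and proves that it is optimal.
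Section \ref{sec:rounds} treats laws with a given number of
communication rounds, and Section \ref{sec:mpc} applies the results to
MPC. One technical proof is placed in the Appendix.

{\em Notation:} We write $[L]=\{1,\dots,L\}$ and denote by $\eb$ a
vector of ones. For a finite set $Z$, the simplex of probability vectors
on $Z$ is $\cP(Z)$, and $\delta_z$ is the unit mass at $z$. For
$\xi,\nu\in\cP(Z)$, the total variation distance is
\[
\tv{\xi-\nu}=\tfrac12\sum_z|\xi(z)-\nu(z)|
=1-\sum_z\min\{\xi(z),\nu(z)\}
=\max_{f\in[0,1]^Z}\langle f,\xi-\nu\rangle .
\]
It is jointly convex, and it does not increase when both distributions
are pushed forward by the same map.

\subsection{Problem formulation}\label{sec:form}

A \emph{coupling graph} $\Gamma$ is a finite bipartite graph with vertex
set $V=V_x\cup V_u$ and distance $d$. The letter $i$ always denotes one
of the $M$ vertices of $V_x$, called \emph{states}. The letter $j$
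denotes a vertex of $V_u$, called an \emph{input} or \emph{controller}.
The set $\cN^i$ of neighbors of $i$ is assumed nonempty. A \emph{plant}
consists of state sets $X_i$, nonempty compact convex input sets
$\bU_j$, and real functions $h_i(x_i,\bu)$ and $F_i(x_i,\bu)$, where
$\bu\in\bU=\prod_j\bU_j$. For $\gamma\in\rset^M_+$ we consider the
tightened problem
\begin{equation}\label{eq:tight}
F^*_\gamma(x)=\min_{\bu\in\bU}\Big\{F(x,\bu)=\sum_iF_i(x_i,\bu):\;
h_i(x_i,\bu)+\gamma_i\le0\;\;\forall i\Big\}.
\end{equation}
The original problem is the case $\gamma=0$. We say that $x$ \emph{has
margin} $\gamma$ if \eqref{eq:tight} is feasible. A scalar $\gamma$
stands for $\gamma\eb$.

\begin{assumption}\label{as:plant}
$(i)$ The functions $h_i(x_i,\cdot)$ and $F_i(x_i,\cdot)$ are continuous
and convex, and depend only on the blocks $\bu_j$ with $j\in\cN^i$.

$(ii)$ For given \emph{coupling strengths} $\omega_{ij}\ge0$ and a given
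$\beta\ge0$, whenever $\bu,\bv\in\bU$ differ only in block $j\in\cN^i$,
\[
|h_i(x_i,\bu)-h_i(x_i,\bv)|\le\omega_{ij},\qquad
|F_i(x_i,\bu)-F_i(x_i,\bv)|\le\beta\omega_{ij}.
\]
\end{assumption}

We put $\omega_i=\sum_{j\in\cN^i}\omega_{ij}$ and call the plant
\emph{normalized} if all $\omega_i\le1$. Margins are then measured
relative to the range over which the inputs can move a constraint.
Several constraints of one subsystem are represented by their maximum.
In particular, the plant is \emph{linear} if the $\bU_j$ are polytopes
and
\begin{equation}\label{eq:linear}
h_i(x_i,\bu)=\max_l\Big(\sum_{j\in\cN^i}\Gb_{ij}\bu_j+x_i\Big)_l .
\end{equation}

An \emph{information pattern} $\cI$ assigns to each controller the set
$\cI_j\subseteq V_x$ of states that it reads. A \emph{law} is a
collection of maps
\[
\bu_j=\kappa_j\big((x_i)_{i\in\cI_j}\big)\in\bU_j .
\]
These maps may be designed with full knowledge of the plant, and no
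regularity or computational restriction is placed on them. A law
\emph{achieves} $(\gamma,\epsilon)$ if, at every $x$ with margin
$\gamma$, its output satisfies
\begin{equation}\label{eq:goal}
h_i(x_i,\bu)\le0\;\;\forall i\qquad\text{and}\qquad
F(x,\bu)\le F^*_\gamma(x)+\epsilon .
\end{equation}
It is \emph{$\gamma$-safe} if it achieves $(\gamma,\infty)$.

In the lower bounds we also allow a coordinator that sees all of $x$. A
law has \emph{$B$-valued advice} if $\kappa_j$ takes an additional
argument $m_j(x)\in[B]$, where the maps $m_j$ are arbitrary. The advice
is a \emph{broadcast} if all the $m_j$ coincide.

\section{The exact margin for an arbitrary information pattern}
\label{sec:exact}

\subsection{A framework of overlapping teams}

A \emph{team} is a nonempty set $C\subseteq V$ in which every controller
reads every state, i.e.\ $i\in\cI_j$ for all $i,j\in C$. Single vertices
are teams. A \emph{fractional partition} assigns weights $\mu_C\ge0$ to
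the teams so that $\sum_{C\ni v}\mu_C=1$ for all $v\in V$. These weight
vectors form a nonempty polytope. The \emph{cut value} of an edge $ij$
is
\begin{equation}\label{eq:cut}
c_{ij}(\mu)=1-\sum_{C\ni i,j}\mu_C
=\sum_{C\ni i,\;C\not\ni j}\mu_C=\sum_{C\ni j,\;C\not\ni i}\mu_C ,
\end{equation}
and the \emph{loss} at state $i$ is
\[
\ell_i(\mu)=\sum_{j\in\cN^i}\omega_{ij}\,c_{ij}(\mu).
\]
Replacing a team by the connected components of the subgraph it induces
changes no cut value. We may therefore assume that teams are connected
whenever convenient. The next lemma is the usual level-set decomposition
(cf.\ \cite{BN}).

\begin{lemma}\label{le:level}
Let $Z$ be finite and let $\xi_v\in\cP(Z)$ for $v\in V$. Suppose that,
for every $z\in Z$, each nonempty connected subset of
$\{v:\xi_v(z)>0\}$ is a team. Then there is a fractional partition with
$c_{ij}(\mu)=\tv{\xi_i-\xi_j}$ on every edge.
\end{lemma}

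\begin{proof}
Let $\mu_C$ be the sum over $z$ of the Lebesgue measure of the set of
$\tau>0$ for which $C$ is a connected component of
$\{v:\xi_v(z)>\tau\}$. Only teams receive positive weight, and
$\sum_{C\ni v}\mu_C=\sum_z\xi_v(z)=1$. Two adjacent vertices lie in one
component exactly when both lie in the level set. Hence
$\sum_{C\ni i,j}\mu_C=\sum_z\min\{\xi_i(z),\xi_j(z)\}$.
\end{proof}

\subsection{Team averaging method}

A team $C$ containing $n_C$ states knows the data of the problem
\begin{equation}\label{eq:team}
F^*_C=\min_{\bu\in\bU}\Big\{\sum_{i\in C}F_i(x_i,\bu):\;
h_i(x_i,\bu)+\gamma_i\le0\;\;\forall i\in C\Big\}.
\end{equation}
It optimizes over all inputs adjacent to its states, including those
that it does not control. We call $\bu^C\in\bU$ an \emph{$\eta$-solution}
if it violates each constraint of \eqref{eq:team} by at most $\eta$ and
its cost is at most $F_C^*+n_C\eta$.

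\begin{center}
\framebox{\parbox{10.5cm}{
\begin{center}\textbf{Algorithm (TA)$(\mu,\gamma,\eta)$}\end{center}
Each controller $j$ computes, in parallel:
\begin{enumerate}
\item an $\eta$-solution $\bu^C$ of \eqref{eq:team} for every team
$C\ni j$ with $\mu_C>0$;
\item $\hat\bu_j=\sum_{C\ni j}\mu_C\,\bu^C_j$.
\end{enumerate}}}
\end{center}

All controllers in a team use the same deterministic solver, so they
obtain the same $\bu^C$. If \eqref{eq:team} is infeasible, the solver
may return any point of $\bU$. For a team without controllers, $\bu^C$
is needed only in the analysis. Since $\bu^C$ depends only on the states
in $C$, algorithm \textbf{(TA)} is a law for the pattern $\cI$.

\begin{theorem}\label{th:upper}
Let Assumption \ref{as:plant} hold and let $x$ have margin $\gamma$.
Then the output $\hat\bu\in\bU$ of \textbf{(TA)} satisfies
\[
h_i(x_i,\hat\bu)\le\ell_i(\mu)-\gamma_i+\eta\;\;\forall i,\qquad
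F(x,\hat\bu)\le F^*_\gamma(x)+\beta\sum_i\ell_i(\mu)+M\eta .
\]
\end{theorem}

\begin{proof}
Fix $i$. For $j\in\cN^i$ with $c_{ij}>0$, put
\[
\bar\bu_j=\frac1{c_{ij}}\sum_{C\ni j,\;C\not\ni i}\mu_C\bu_j^C\in\bU_j .
\]
For a team $C\ni i$ of positive weight, let $\bv^C$ be obtained from
$\bu^C$ by replacing each block $j\in\cN^i\setminus C$ with $\bar\bu_j$.
By \eqref{eq:cut}, $\sum_{C\ni i}\mu_C\bv^C_j=\hat\bu_j$ for all
$j\in\cN^i$. Convexity and Assumption \ref{as:plant}$(ii)$ give
\begin{align*}
h_i(x_i,\hat\bu)\le\sum_{C\ni i}\mu_Ch_i(x_i,\bv^C)
&\le\sum_{C\ni i}\mu_C\Big[h_i(x_i,\bu^C)
+\sum_{j\in\cN^i\setminus C}\omega_{ij}\Big]\\
&\le\eta-\gamma_i+\ell_i(\mu).
\end{align*}
In the same way,
$F_i(x_i,\hat\bu)\le\sum_{C\ni i}\mu_CF_i(x_i,\bu^C)+\beta\ell_i(\mu)$.
Summing over $i$, we get
\[
F(x,\hat\bu)\le\sum_C\mu_C(F_C^*+n_C\eta)+\beta\sum_i\ell_i(\mu).
\]
A minimizer $\bu^*$ of \eqref{eq:tight} is feasible for every team, so
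$\sum_C\mu_CF_C^*\le\sum_C\mu_C\sum_{i\in C}F_i(x_i,\bu^*)
=F^*_\gamma(x)$. Finally, $\sum_C\mu_Cn_C=M$.
\end{proof}

\subsection{Optimality of team averaging}\label{sec:lower}

A general law can combine all the states it reads in a nonlinear way,
whereas \textbf{(TA)} uses them one team at a time. We now construct a
plant on which this freedom is of no use. Each state holds one letter of
a secret word, and each input is a probability distribution over words.
Constraint $i$ asks the adjacent inputs to be close to a common
distribution that has the letter of $i$ right. Recording which letters a
controller gets right will recover a fractional partition. The use of an
agreement problem is in the spirit of the lower bound for correlated
sampling in \cite{BGH}.

The states that can affect constraint $i$ under a law without advice lie
in the set
\[
D_i=\{i\}\cup\bigcup_{j\in\cN^i}\cI_j .
\]
Choose a coloring $\chi:V_x\to[q]$ that is injective on every $D_i$; one
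can always take $q=M$. For an integer $L\ge1$, let $W=[L]^q$ and
$\bU_j=\cP(W)$. For $a\in[L]$ define
\begin{equation}\label{eq:phi}
\varphi_i(a,\bu)=\min\Big\{\sum_{j\in\cN^i}\omega_{ij}\tv{\bu_j-\xi}:\;
\xi\in\cP(W),\;\;\xi(\{z:z_{\chi(i)}=a\})=1\Big\}.
\end{equation}

\begin{lemma}[see Appendix]\label{le:linear}
There are matrices $\Gb_{ij}$ with entries in $[0,\omega_{ij}]$, not
depending on $a$, and vectors $b_i(a)$ such that
\[
\varphi_i(a,\bu)=\max_l\Big(\sum_{j\in\cN^i}\Gb_{ij}\bu_j+b_i(a)\Big)_l
\qquad\forall a\in[L],\;\bu\in\bU .
\]
\end{lemma}

Let $\Pi_L$ be the linear plant \eqref{eq:linear} with these matrices,
with $X_i=\{b_i(a)-\gamma_i\eb:a\in[L]\}$, and with costs
$F_i=\beta(h_i+\gamma_i)$. It satisfies Assumption \ref{as:plant},
because all components of $\Gb_{ij}\bu_j$ lie in $[0,\omega_{ij}]$. A
word $s\in W$ determines the state
$x_i^s=b_i(s_{\chi(i)})-\gamma_i\eb$, at which
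\[
h_i(x^s_i,\bu)=\varphi_i(s_{\chi(i)},\bu)-\gamma_i .
\]
The functions $\varphi_i(s_{\chi(i)},\cdot)$ are nonnegative, and they
all vanish when every $\bu_j$ equals $\delta_s$. Thus $x^s$ has margin
$\gamma$ and $F_\gamma^*(x^s)=0$.

\begin{theorem}\label{th:lower}
Consider any law for $\Pi_L$ with $B$-valued advice, and let $\bu^s$ be
its output at $x^s$. There is a fractional partition $\mu$ such that,
for $s$ uniformly distributed in $W$,
\[
\ell_i(\mu)\le\mathbb{E}_s\,\varphi_i(s_{\chi(i)},\bu^s)
+\frac{qB}{L}\,\omega_i\qquad\forall i .
\]
\end{theorem}

\begin{proof}
Let $\xi_i^s$ attain the minimum in \eqref{eq:phi} for $a=s_{\chi(i)}$
and $\bu=\bu^s$. For two words put $T(z,s)=\{k\in[q]:z_k=s_k\}$. We
define the following distributions on the subsets of $[q]$, always
drawing $s$ uniformly first:
\begin{itemize}
\item $\xi_i$ is the distribution of $T(z,s)$ when $z$ is drawn from
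$\xi_i^s$;
\item $\nu_j$ is the distribution of $T(z,s)$ when $z$ is drawn from
$\bu_j^s$;
\item $\xi_j$ is the distribution of $T(z,s)\cap\chi(\cI_j)$ when $z$ is
drawn from $\bu_j^s$.
\end{itemize}
For fixed $s$, the same map $T(\cdot,s)$ is applied to $\xi_i^s$ and to
$\bu_j^s$. Hence
$\tv{\nu_j-\xi_i}\le\mathbb{E}_s\tv{\bu_j^s-\xi_i^s}$, and therefore
\begin{equation}\label{eq:push}
\sum_{j\in\cN^i}\omega_{ij}\tv{\nu_j-\xi_i}
\le\mathbb{E}_s\,\varphi_i(s_{\chi(i)},\bu^s).
\end{equation}

Next we show that a controller rarely guesses a letter that it has not
read. Let $k\notin\chi(\cI_j)$ and condition on all letters of $s$
except $s_k$. This fixes the states read by $j$. As $s_k$ varies,
$\bu_j^s$ therefore ranges over at most $B$ distributions
$\pi_1,\dots,\pi_B$, one for each value of the advice. The conditional
probability that $z_k=s_k$ is at most
\[
\frac1L\sum_{a\in[L]}\sum_{m\in[B]}\pi_m(\{z:z_k=a\})=\frac BL .
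\]
So $T(z,s)\subseteq\chi(\cI_j)$ except with probability at most $qB/L$,
which gives
\begin{equation}\label{eq:guess}
\tv{\xi_j-\nu_j}\le qB/L .
\end{equation}

It remains to check the hypothesis of Lemma \ref{le:level} for
$(\xi_v)_{v\in V}$. Fix $T\subseteq[q]$, a connected set
$C\subseteq\{v:\xi_v(T)>0\}$ and a state $i\in C$. The constraint in
\eqref{eq:phi} gives $\chi(i)\in T$. Every controller $j\in C$ has
$T\subseteq\chi(\cI_j)$, so it reads some state of color $\chi(i)$. We
claim that it reads $i$ itself. Take a path $i=i_0,j_1,i_1,j_2,\dots$ in
$C$, and note that $i\in D_{i_0}$. Suppose that $i\in D_{i_{t-1}}$.
Since $\cI_{j_t}\subseteq D_{i_{t-1}}$ and $\chi$ is injective on
$D_{i_{t-1}}$, the state of color $\chi(i)$ in $\cI_{j_t}$ is $i$. If
the path continues, then $i\in\cI_{j_t}\subseteq D_{i_t}$. The claim
follows by induction, so $C$ is a team.

Lemma \ref{le:level} now provides $\mu$ with
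$c_{ij}(\mu)=\tv{\xi_i-\xi_j}$. The triangle inequality, \eqref{eq:push}
and \eqref{eq:guess} complete the proof.
\end{proof}

The two estimates match, and we obtain our main result.

\begin{theorem}\label{th:main}
Fix $\Gamma$, $\omega$, $\beta$ and $\cI$, and let $\gamma\in\rset^M_+$
and $\epsilon\in[0,\infty]$. Every plant satisfying Assumption
\ref{as:plant} has a law achieving $(\gamma,\epsilon)$ if and only if
there is a fractional partition with
\begin{equation}\label{eq:poly}
\ell_i(\mu)\le\gamma_i\;\;\forall i\qquad\text{and}\qquad
\beta\sum_i\ell_i(\mu)\le\epsilon .
\end{equation}
If there is none, then for every $B$ there is a linear plant on which no
law with $B$-valued advice achieves $(\gamma,\epsilon)$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{th:upper} with $\eta=0$. Conversely, suppose
that for some $B$ each plant $\Pi_L$ has a law with $B$-valued advice
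that achieves $(\gamma,\epsilon)$. At the states $x^s$, condition
\eqref{eq:goal} says that $\varphi_i\le\gamma_i$ for all $i$ and
$\beta\sum_i\varphi_i\le\epsilon$. By Theorem \ref{th:lower}, there are
fractional partitions $\mu^L$ that satisfy \eqref{eq:poly} up to errors
tending to zero as $L\to\infty$. Any limit point satisfies
\eqref{eq:poly}.
\end{proof}

For normalized plants the relevant number is the value of the linear
program
\begin{equation}\label{eq:lp}
\gamma^*(\Gamma,\cI)=\min_\mu\;\max_{i,\;j\in\cN^i}\;c_{ij}(\mu).
\end{equation}
Write $c_{ij}$ as $\sum_{C\ni i,\,C\not\ni j}\mu_C$. Linear programming
duality gives edge weights $w_{ij}\ge0$ of total weight one, and real
numbers $y_i$ and $t_j$, such that
\begin{equation}\label{eq:dual}
\sum_iy_i-\sum_jt_j=\gamma^*,\qquad
\sum_{i\in C}y_i-\sum_{j\in C}t_j\le
\sum_{i\in C}\;\sum_{j\in\cN^i\setminus C}w_{ij}
\quad\text{for all teams }C.
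\end{equation}
We put $w_i=\sum_{j\in\cN^i}w_{ij}$.

\begin{corollary}\label{co:norm}
The smallest scalar $\gamma\ge0$ for which every normalized plant has a
$\gamma$-safe law is $\gamma^*(\Gamma,\cI)$. The same is true if only
linear plants are considered.
\end{corollary}

\begin{proof}
For a normalized plant, an optimal $\mu$ in \eqref{eq:lp} has
$\ell_i(\mu)\le\gamma^*$ for all $i$. Conversely, take
$\omega_{ij}=w_{ij}/w_i$, or zero if $w_i=0$. For any $\mu$, multiplying
the inequalities in \eqref{eq:dual} by $\mu_C$ and summing gives
$\gamma^*\le\sum_iw_i\ell_i(\mu)\le\max_i\ell_i(\mu)$. Theorem
\ref{th:main} applies in both directions.
\end{proof}

\begin{remark}
$(i)$ Suppose that each controller reads only the state of its own
subsystem. A connected team then contains at most one state and its
controller, and the smallest margins are
$\gamma_i=\sum_{j\ne i}\omega_{ij}$. Treating the other inputs as
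disturbances is therefore optimal for this pattern. More generally,
disjoint clusters correspond to the integral fractional partitions.

$(ii)$ The subsystems of the hard plant need not grow with $M$. Suppose
that $\Gamma$ has degree at most $\Delta$, that each controller reads at
most $K$ states, and that each state is read at most $K$ times. A state
lies in at most $\Delta K+1$ sets $D_i$, each of size at most
$\Delta K+1$, so greedy coloring gives $q\le(\Delta K+1)^2$. If
$\theta=\min_\mu\max_i(\ell_i(\mu)-\gamma_i)$ is positive, then any
$L>qB\max_i\omega_i/\theta$ rules out $\gamma$-safe laws.

$(iii)$ For fixed $\Delta$ and $K$, the number of connected teams is
linear in $|V|$. Hence \eqref{eq:poly} is a linear system of linear
size, which is solved once, offline.
\end{remark}

\section{Laws with a given number of communication rounds}
\label{sec:rounds}

In one \emph{round}, each state vertex sends a message to the adjacent
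controllers and receives their replies, as in an iteration of dual
decomposition. If the messages are unrestricted, $r\ge1$ rounds produce
the pattern
\[
\cI^r_j=\{i:d(i,j)\le2r-1\}.
\]
We write $\gamma_r(\Gamma)=\gamma^*(\Gamma,\cI^r)$. Diameters of vertex
sets are always measured in $\Gamma$. The distance between a state and a
controller is odd, so every set of diameter at most $2r$ is a team.
Conversely, every connected team has diameter at most $2r$. Indeed, if
two distinct vertices of the team are on the same side, the first has a
neighbor in the team, and this neighbor is within distance $2r-1$ of the
second.

\subsection{Rings, trees and networks of bounded degree}

\begin{theorem}\label{th:degree}
Let $\Gamma$ have degree at most $\Delta\ge2$, and put
$b_r=1+\Delta\sum_{l=0}^{r-1}(\Delta-1)^l$. Then
\begin{equation}\label{eq:moore}
\gamma_r(\Gamma)\le1-\frac2\Delta\Big(1-\frac1{b_r}\Big),
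\end{equation}
with equality if $\Gamma$ is $\Delta$-regular and has girth greater than
$4r$. In particular, the ring $\cN^i=\{i-1,i\}$ with $M>2r$ subsystems
has $\gamma_r=1/(2r+1)$.
\end{theorem}

\begin{proof}
Attach infinite pendant trees to $\Gamma$ so that all degrees equal
$\Delta$. Distances between the original vertices do not change. From
each vertex there start exactly $b_r$ nonbacktracking walks of length at
most $r$. For $v\in V$, let $\xi_v$ be the distribution of the endpoint
of a uniformly chosen such walk from $v$. Each set $\{v:\xi_v(z)>0\}$
has diameter at most $2r$, so Lemma \ref{le:level} applies.

Consider an edge $ij$. Exactly $(b_r-1)/\Delta$ walks from $i$ step
first to $j$. Deleting this step turns them into distinct walks from $j$
that do not step first to $i$. The same holds with $i$ and $j$
exchanged. We obtain $2(b_r-1)/\Delta$ disjoint pairs, each consisting
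of a walk from $i$ and a walk from $j$ with the same endpoint. Thus
$\tv{\xi_i-\xi_j}\le1-2(b_r-1)/(\Delta b_r)$, which is \eqref{eq:moore}.

Now let $\Gamma$ be $\Delta$-regular with girth greater than $4r$, and
let $C$ be a connected team. If $C$ contained a path with $2r+1$ edges,
its endpoints would also be joined by a path with at most $2r-1$ edges,
and $\Gamma$ would have a cycle of length at most $4r$. So $C$ contains
no such path, and hence no cycle. It induces a tree of radius at most
$r$, which has at most $b_r$ vertices. For any fractional partition into
connected teams,
\[
\sum_{i,\;j\in\cN^i}(1-c_{ij})=\sum_C\mu_C(|C|-1)
\le\Big(1-\frac1{b_r}\Big)\sum_C\mu_C|C|
=\Big(1-\frac1{b_r}\Big)|V| .
\]
There are $\Delta|V|/2$ edges, so the average cut value is at least the
right-hand side of \eqref{eq:moore}. For the ring, $\Gamma$ is a cycle
of length $2M$ and $b_r=2r+1$.
\end{proof}

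Overlap is essential here. On the same ring with $\omega_{ij}=1/2$,
every partition into disjoint teams cuts an edge, and so it has loss at
least $1/2$ at some state.

A graph of large girth looks locally like a tree. Nevertheless, trees
behave quite differently, because a root can be chosen offline.

\begin{theorem}\label{th:tree}
The supremum of $\gamma_r(\Gamma)$ over all trees $\Gamma$ is $1/(r+1)$.
It is approached by complete binary trees.
\end{theorem}

\begin{proof}
The upper bound uses the shifting technique \cite{Ba}. Root the tree.
For $k=0,\dots,r$, delete the edges whose upper endpoint has depth
congruent to $k$ modulo $r+1$. Each component lies within distance $r$
of its top vertex and is therefore a team. Averaging these $r+1$
partitions gives cut value $1/(r+1)$ on every edge.

For the lower bound, take a complete binary tree of depth $H$ and give a
vertex of depth $k$ the mass $2^{-k}$. A connected team $C$ contains a
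vertex $z$ within distance $r$ of all its vertices. Let $v$ be the top
vertex of $C$ and let $t=d(v,z)\le r$. The descendants of $v$, including
$v$, that lie within distance $r$ of $z$ have total mass at most $m_t$
times the mass of $v$, where
\[
m_0=r+1,\qquad m_t=1+\frac{r-t}2+\frac{m_{t-1}}2\quad(1\le t\le r).
\]
The three terms account for $v$, for the branch not containing $z$, and
for the branch containing $z$. By induction, $m_t\le r+1$.

Take an optimal $\mu$ supported on connected teams. The teams with top
vertex $v$ have total weight one if $v$ is the root. Otherwise their
total weight is the cut value of the edge above $v$. Each level has mass
one, so summing the masses of all teams with weights $\mu_C$ gives
$H+1\le(r+1)(1+H\gamma_r)$. Now let $H\to\infty$.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
Coupling graphs & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r\to\infty$\\ \hline
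rings & $1/3$ & $1/5$ & $1/7$ & $1/9$ & $0$\\
trees & $1/2$ & $1/3$ & $1/4$ & $1/5$ & $0$\\
degree at most $3$ & $1/2$ & $2/5$ & $4/11$ & $8/23$ & $1/3$\\ \hline
\end{tabular}
\caption{Smallest margin for which $r$ rounds suffice for all normalized
plants on all graphs of the class.}
\end{table}

\begin{remark}
$(i)$ For every $D\ge1$, a graph has a random partition into sets of
diameter at most $D$ that cuts each edge with probability
$\mathcal{O}(\log|V|/D)$ \cite{Bar}. If a fixed minor is excluded, the
probability is $\mathcal{O}(1/D)$ \cite{KPR,FT}. Taking $D=2r$, we get
$\gamma_r=\mathcal{O}(1/r)$ for planar coupling graphs and
$\gamma_r=\mathcal{O}(\log|V|/r)$ in general.

$(ii)$ Regular bipartite graphs of logarithmic girth exist \cite{ES}.
For $\Delta\ge3$ there is therefore a sharp transition. The worst-case
number of rounds is bounded for each margin $\gamma>1-2/\Delta$, and it
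is of order $\log M$ for each margin $0<\gamma\le1-2/\Delta$.

$(iii)$ For $r=1$, problem \eqref{eq:lp} is a fractional covering by
complete bipartite subgraphs, of the kind used for secret sharing in
\cite{St}.
\end{remark}

\subsection{A lower bound with scalar states}

The dimensions of the plant $\Pi_L$ increase with $r$. We now show that
much simpler plants give the same bound, up to roughly a factor of two
in the number of rounds. In a \emph{service plant}, server $j$ divides a
budget $t_j\ge0$ among the adjacent queues, and each queue must receive
enough service:
\begin{equation}\label{eq:service}
\bU_j=\Big\{(u_{ij})_{i:\,j\in\cN^i}:\;0\le u_{ij}\le w_{ij},\;
\sum_iu_{ij}\le t_j\Big\},\qquad
h_i=x_i-\frac1{w_i}\sum_{j\in\cN^i}u_{ij}.
\end{equation}
Here $w_{ij}>0$, $w_i=\sum_jw_{ij}$ and $x_i$ is a scalar. This plant is
linear and normalized. The following proof combines the flow
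interpretation of the dual program \cite{BN} with an
indistinguishability argument of the kind used in \cite{FKMS}.

\begin{theorem}\label{th:scalar}
Let $\Gamma$ have degree at most $\Delta$, and consider one of the
following classes of laws:
\begin{itemize}
\item[(a)] laws with $r$ rounds, in which case put $B=1$ and
$\rho=2r+1$;
\item[(b)] laws with a $B$-valued broadcast and any pattern with
$|\cI_j|\le K$ for all $j$, in which case put $\rho=B(\Delta K+1)$.
\end{itemize}
If $0\le\gamma<\gamma_\rho(\Gamma)$, then there is a service plant on
$\Gamma$, with at most two values for each state, for which no law of
the class is $\gamma$-safe.
\end{theorem}

\begin{proof}
Take $w,y,t$ from \eqref{eq:dual} for the pattern $\cI^\rho$. The team
$\{j\}$ shows that $t_j\ge0$. Increase the $w_{ij}$ slightly, so that
they are all positive and still
\begin{equation}\label{eq:excess}
\sum_iy_i-\sum_jt_j>\gamma\sum_iw_i .
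\end{equation}
The team inequalities in \eqref{eq:dual} remain valid. Consider the
plant \eqref{eq:service}. For $S\subseteq V_x$, define the state $x^S$
by $x^S_i=y_i/w_i-\gamma$ for $i\in S$ and $x_i^S=-\gamma$ otherwise.

For $S=V_x$ and every $\bu\in\bU$, inequality \eqref{eq:excess} gives
$\sum_iw_ih_i>0$. Fix a law of the class. For each $m\in[B]$, the inputs
that it produces from the state $x^{V_x}$ and the message $m$ violate
some constraint $i_m$. Put $S=\bigcup_{m\in[B]}D_{i_m}$. At the state
$x^S$ the coordinator sends some message $m$. The state $i_m$, and all
states read by the controllers in $\cN^{i_m}$, are the same as at
$x^{V_x}$. Hence constraint $i_m$ is violated at $x^S$. It remains to
show that $x^S$ has margin $\gamma$.

Every connected set $C$ whose states lie in $S$ is a team for
$\cI^\rho$. This is clear for a single vertex, so let $|C|\ge2$. In case
(a), the states of $C$ are within distance $2r$ of $i_1$ and its
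controllers are within distance $2r+1$ of $i_1$. A state and a
controller of $C$ are thus at distance at most $4r+1=2\rho-1$. In case
(b), we have $|S|\le\rho$, so a path in $C$ from a controller to a state
has at most $2\rho-1$ edges.

Both sides of the inequality in \eqref{eq:dual} are additive over
connected components. It therefore holds for every set $S'\cup J$ with
$S'\subseteq S$ and $J\subseteq V_u$. Applying it after removing from
$S'$ the states with $y_i\le0$, and writing $y_i^+=\max\{y_i,0\}$, we
get
\begin{equation}\label{eq:hall}
\sum_{i\in S'}y_i^+\le\sum_{j\in J}t_j
+\sum_{i\in S'}\;\sum_{j\in\cN^i\setminus J}w_{ij}.
\end{equation}
Form a flow network with arcs of capacity $y_i^+$ from a source to each
$i\in S$, of capacity $w_{ij}$ from $i\in S$ to $j\in\cN^i$, and of
capacity $t_j$ from $j$ to a sink. By \eqref{eq:hall}, every cut has
capacity at least $\sum_{i\in S}y_i^+$. A maximum flow therefore
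saturates all source arcs. Let $u_{ij}$ be its value on the arc from $i$
to $j$, and let $u_{ij}=0$ for $i\notin S$. Then $\bu\in\bU$ and
$h_i(x_i^S,\bu)\le-\gamma$ for all $i$.
\end{proof}

\subsection{Independence of the network size}

Let $a_r(\Gamma)$ be the minimum of
$\max_{i,\,j\in\cN^i}\tv{\xi_i-\xi_j}$ over all choices of
$\xi_v\in\cP(V)$ supported within distance $r$ of $v$. For a family
$\mathcal{G}$ of coupling graphs, put
\[
a(\mathcal{G})=\lim_{r\to\infty}\;\sup_{\Gamma\in\mathcal{G}}a_r(\Gamma).
\]
The family has \emph{property A} if $a(\mathcal{G})=0$; this is
\cite[Definition 2.2]{BN} applied to the disjoint union of its members.
The next theorem shows that this geometric constant is exactly the
critical Slater margin.

\begin{theorem}\label{th:A}
Let all graphs in $\mathcal{G}$ have degree at most $\Delta$.
\begin{itemize}
\item[(i)] If $\gamma>a(\mathcal{G})$, there is an $r$ such that every
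normalized plant on every $\Gamma\in\mathcal{G}$ has a $\gamma$-safe law
with $r$ rounds.
\item[(ii)] If $0\le\gamma<a(\mathcal{G})$, then for all $K$ and $B$
there is a service plant on some $\Gamma\in\mathcal{G}$ for which no law
with a $B$-valued broadcast and at most $K$ states read per controller
is $\gamma$-safe.
\end{itemize}
In particular, every positive margin can be handled in a number of
rounds that is uniform over $\mathcal{G}$ if and only if $\mathcal{G}$
has property A.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:sandwich}
a_{2r}(\Gamma)\le\gamma_r(\Gamma)\le a_r(\Gamma).
\end{equation}
If each $\xi_v$ is supported within distance $r$ of $v$, the sets
$\{v:\xi_v(z)>0\}$ have diameter at most $2r$. Lemma \ref{le:level} then
gives the second inequality. For the first, take an optimal $\mu$
supported on connected teams, choose a vertex $z_C$ in each team, and
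set $\xi_v=\sum_{C\ni v}\mu_C\delta_{z_C}$. This distribution is
supported within distance $2r$ of $v$, and
$\tv{\xi_i-\xi_j}\le c_{ij}(\mu)$.

By \eqref{eq:sandwich}, the nonincreasing sequence
$\sup_{\Gamma\in\mathcal G}\gamma_r(\Gamma)$ converges to
$a(\mathcal{G})$. Statement (i) now follows from Corollary
\ref{co:norm}, and statement (ii) from Theorem \ref{th:scalar}(b). For
the last assertion, note that in $r$ rounds a controller reads at most
$b_{2r-1}$ states.
\end{proof}

\section{Distributed MPC with hard state constraints}\label{sec:mpc}

\subsection{MPC formulation}

We consider the input-coupled network systems for which \cite{NN} gives a
distributed implementation:
\begin{equation}\label{eq:dyn}
x_i(t+1)=A_{ii}x_i(t)+\sum_{j\in\cN^i}B_{ij}u_j(t),\qquad i=1,\dots,M.
\end{equation}
The local state, input and terminal sets are polytopes, and the costs
are quadratic with positive definite weights. Let $\bu_j$ be the input
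trajectory of subsystem $j$ over the horizon. After the predicted states
are eliminated, the state and terminal constraints of subsystem $i$
become
\[
h_i(x_i,\bu)=\max_l\Big(\sum_{j\in\cN^i}\Gb_{ij}\bu_j
+\mathbf{E}_{ii}x_i+\mathbf{g}_i\Big)_l\le0 .
\]
Let $\omega_{ij}>0$ bound the variation of every component of
$\Gb_{ij}\bu_j$ over $\bU_j$. Dividing the rows of subsystem $i$ by
$\omega_i$ normalizes the plant. Let $F_i$ be the state cost of
subsystem $i$ plus an equal share of the input cost of each
$j\in\cN^i$. Then Assumption \ref{as:plant} holds with a constant
$\beta$ determined by the local data. Moreover, each team problem
\eqref{eq:team} is a strongly convex quadratic program in the inputs
that enter it.

\subsection{Computing a feasible and suboptimal input}

\begin{corollary}\label{co:mpc}
Let $x$ have scalar margin $\gamma>0$ in the normalized MPC problem.
Suppose that $r$ and $\eta>0$ satisfy
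$\ec:=\gamma_r(\Gamma)+2\eta\le\gamma/2$, and let $\mu$ be optimal in
\eqref{eq:lp} for $\cI^r$. Then \textbf{(TA)}$(\mu,\ec,\eta)$ uses $r$
rounds, and its output satisfies
\[
h_i(x_i,\hat\bu)\le-\eta\;\;\forall i,\qquad
0\le\frac{F(x,\hat\bu)-F_0^*(x)}M\le
\eta+\beta\gamma_r(\Gamma)+\frac{\beta\ec}\gamma .
\]
\end{corollary}

\begin{proof}
Let $\bu^*$ solve the original problem, and let $\tilde\bu$ have slack
at least $\gamma$. The point $\bu^*+(\ec/\gamma)(\tilde\bu-\bu^*)$ has
slack at least $\ec$. Since $F$ is convex and varies by at most
$\beta M$ over $\bU$, we get
$F^*_{\ec}(x)\le F_0^*(x)+\beta M\ec/\gamma$. Now apply Theorem
\ref{th:upper}.
\end{proof}

The team problems can be solved by \textbf{(IDFG)}. By \cite[Section
2.3]{NN}, when this method is started from the zero multiplier with
inner accuracy $\epsilon_{\mathrm{in}}$, its $k$th primal average has
cost at most $F_C^*+(k+1)\epsilon_{\mathrm{in}}$ and violation at most
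\[
\frac{16L_{\mathrm d}\|\lambda^*\|}{(k+1)^2}
+4\sqrt{\frac{L_{\mathrm d}\,\epsilon_{\mathrm{in}}}{k+1}} .
\]
Here $L_{\mathrm d}$ and the optimal multiplier $\lambda^*$ refer to the
team problem. The norm $\|\lambda^*\|$ is at most the variation of the
cost divided by the slack of a Slater vector \cite[Lemma 1]{NO}, hence
at most $2\beta n_C/\gamma$. An $\eta$-solution is therefore obtained
with
\[
k+1\ge8\sqrt{\frac{L_{\mathrm d}\beta n_C}{\gamma\eta}},\qquad
\epsilon_{\mathrm{in}}\le
\min\Big\{\frac\eta{k+1},\;\frac{(k+1)\eta^2}{64L_{\mathrm d}}\Big\}.
\]
These choices use the number $\gamma$ but no Slater vector. The size of a
connected team, and the number of such teams containing a given vertex,
are bounded in terms of $r$ and $\Delta$. On a family with property A,
bounded degree and uniform local data, the online work per controller is
thus independent of $M$. The output is a strict Slater vector, which is
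the initialization assumed in \cite[Section 4]{NN}.

\subsection{Limits of distributed implementations}

The plants of Theorems \ref{th:main} and \ref{th:scalar} can be realized
as MPC problems with horizon one. Translate the inputs so that
$0\in\bU_j$, absorbing the translation in $x_i$. Choose
$c>2\max_i\gamma_i$ such that $\|x_i+\sum_j\Gb_{ij}\bu_j\|_\infty\le c$
for all $i$, all $x_i\in X_i$ and all $\bu\in\bU$. Consider the system
\[
y_i(t+1)=z_i(t)+\sum_{j\in\cN^i}\Gb_{ij}u_j(t),\qquad z_i(t+1)=0,
\]
which has the form \eqref{eq:dyn}. Impose the state constraints
$\|y_i\|_\infty\le c$, $\|z_i\|_\infty\le2c$, and the terminal
constraints $\|y_i\|_\infty\le c$, $\|z_i\|_\infty\le c/2$. The zero
feedback maps the terminal set into its interior. It also decreases the
terminal cost $\|y\|^2+2\|z\|^2$ by the stage cost $\|y\|^2+\|z\|^2$, so
the usual stability conditions hold.

At the initial state $(y_i,z_i)=(0,x_i+c\eb)$, the rows $y_i(1)\le c\eb$
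are exactly the rows of \eqref{eq:linear}. All other rows have slack at
least $c/2$ for every input. The margin $\gamma$ and the coupling
strengths are therefore preserved, and $h_i>0$ means that a state
constraint is violated at the next sampling instant.

Finally, suppose that \textbf{(IDG)} or \textbf{(IDFG)} is run with
parameters and starting points fixed offline. The multiplier block $i$
is computed from $x_i$ and from past inputs in $\cN^i$. A \textbf{(PCD)}
step for block $j$ uses the adjacent states and multipliers, and the
inputs within distance two. By induction, after a total of $r$ inner
steps, block $j$ depends only on the states in $\cI_j^r$. Hence no
choice of tightening, step size or averaging weights can guarantee
feasibility below the margin $\gamma_r(\Gamma)$. By Theorem
\ref{th:main}, this remains true if a coordinator selects the parameters
online from a list of fixed length.

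\section{Conclusions}

We have determined the Slater margin that limited information costs in
the worst case, for every network and every information pattern.
Averaging tightened team solutions attains it. On a family of networks
of bounded degree, it can be made uniformly small by a bounded number of
rounds exactly when the family has property A.

The lower bounds concern the worst plant with given coupling strengths,
and a particular plant may need less. They apply when no feasible plan
is at hand, as at start-up or after a disturbance; in nominal operation
the shifted plan supplies one \cite{NN}. The sharpness of the cost
estimate was proved with piecewise linear costs, and we do not claim it
for quadratic ones. We also leave open whether the factor of two in
Theorem \ref{th:scalar}(a) can be removed for scalar states.

\section*{Appendix}

{\em Proof of Lemma \ref{le:linear}.} Let $f=(f_j)_{j\in\cN^i}$ range
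over the cube $Q=([0,1]^W)^{\cN^i}$. By the dual formula for the total
variation distance and the minimax theorem,
\begin{align*}
\varphi_i(a,\bu)&=\min_\xi\max_{f\in Q}
\sum_{j\in\cN^i}\omega_{ij}\langle f_j,\bu_j-\xi\rangle
=\max_{f\in Q}\Big[\sum_{j\in\cN^i}\omega_{ij}\langle f_j,\bu_j\rangle
-\sigma_a(f)\Big],\\
\text{where}\quad\sigma_a(f)&=\max_{z\in W:\;z_{\chi(i)}=a}\;
\sum_{j\in\cN^i}\omega_{ij}f_j(z).
\end{align*}
The maximization over $f$ is a bounded linear program over the
polyhedron $\{(f,\tau):f\in Q,\ \tau\ge\sigma_a(f)\}$. This polyhedron
contains no line and does not depend on $\bu$, so the maximum is
attained at one of its finitely many vertices. Let $\Phi\subseteq Q$
collect the $f$-components of these vertices for all $a\in[L]$.
Replacing $Q$ by $\Phi$ in the last maximization changes its value for
no $a$ and no $\bu$. For each $f\in\Phi$, give $\Gb_{ij}$ the row
$\omega_{ij}f_j^T$ and give $b_i(a)$ the entry $-\sigma_a(f)$. This is
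the required representation. The number of rows is bounded in terms of
$L$, $q$ and $|\cN^i|$. \hfill$\Box$

\end{document}
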